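\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{setting}{Settings}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{On the Overconfidence of Maximum Likelihood Gaussian Process Modeling with a Gaussian Correlation Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classical emulator for a computer experiment is a Gaussian process with a Gaussian correlation function, whose variance and scale parameter are fitted by maximum likelihood. Its confidence intervals are often found to be too short. We prove that this happens for each individual function in a large class, in every dimension $d$. The model has mean zero and is isotropic, and it is applied to noiseless values of a fixed function at $n$ independent uniform points of the unit cube. If the function is real analytic but not entire, then almost surely the $L_2$-norm of the prediction error divided by the estimated standard deviation exceeds $n^{1/(2d)}/\log^2n$ for infinitely many $n$. If the scale parameter is searched over a compact set, the same holds for every continuous function that is not entire. For meromorphic functions with a polynomial denominator and a pole, the running mean of the squared standardized errors at the successive runs is at least $n^{1/d}$, up to logarithms, for all large $n$. In contrast, with a suitably imposed scale parameter this running mean is bounded for every nonzero analytic function, and the intervals still shrink almost exponentially fast in $n^{1/d}$. The main tool is a limit theorem for the determinant of the correlation matrix at the critical scale.
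\end{abstract}

\section{Introduction}\label{secintro}
An expensive deterministic simulator is usually replaced by an emulator built from a limited number of runs. The recipe of \citet{sacks} treats the response as a Gaussian process, fits the covariance parameters by maximum likelihood, and reports the conditional mean with a pointwise confidence interval. Since many responses are very smooth, the Gaussian correlation function is a common choice. The resulting intervals are known from experience to cover poorly \citep{gramacy,joseph}.

The frequentist study of such intervals for a fixed function was taken up by \citet{wang} and \citet{kwtos}. For a Mat\'ern correlation function that is given in advance, \citet{wang} shows that the ratio of the prediction error to the width of the interval is unbounded in $L_p$, $p>2$, in the worst case over a ball of the reproducing kernel Hilbert space. \citet{kwtos} show that the ratio is $O(n^{1/2})$ for each function in that space. Two matters remain between these results and practice. First, the worst function in \citet{wang} changes with the sample size $n$, whereas a user has one simulator. Second, the correlation function is not estimated, a problem that \citet{wang} leaves open. One might hope that fitting it repairs the intervals.

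Much less is known for the Gaussian correlation function. \citet{xustein} study the variance estimate for monomials on an interval. \citet{ko23} show that the scale estimate degenerates for constant data, and \citet{ko26} argue against this correlation function, mainly for interpolation. \citet{pramanick} obtain lower bounds for the estimated length scale when the response is a fixed function of one variable. \citet{qaqish} treat the correctly specified model, and \citet{hadji} prove failures of coverage for noisy observations. We know of no earlier result on the reliability of the intervals for a general fixed function, observed without noise, when both parameters are estimated. We work under the following settings.

\begin{setting}\label{settings}
A fixed function $f$ is observed without noise at independent uniform points of $\Omega=[0,1]^d$. The model is a Gaussian process with mean zero and an isotropic Gaussian correlation function, without a nugget. Its variance is estimated by maximum likelihood.
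\end{setting}

Our main result is that fitting the scale parameter does not repair the intervals. For \emph{every} real analytic $f$ that is not entire, they are almost surely too short in the $L_2$ sense, by a factor of at least $n^{1/(2d)}/\log^2n$, for infinitely many $n$. A single singularity anywhere in $\CC^d$ suffices, however far it lies from $\Omega$. Analytic functions are the ones for which the Gaussian correlation function is usually recommended, and for them the failure is due to the way the scale parameter is chosen. We give an imposed choice under which the standardized errors at the successive runs are bounded on average, while the intervals remain almost exponentially short.

The proof is a self-improvement argument. The likelihood is a product of one-step predictive densities. Under a Gaussian correlation function, the logarithm of the conditional variance falls faster than linearly in $n^{1/d}$. If the intervals were reliable, the maximized likelihood would inherit this speed, and that forces $f$ to be entire.

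Section \ref{secpre} fixes the model and the notion of reliability. Sections \ref{secest} and \ref{secimp} treat an estimated and an imposed scale parameter, respectively. Section \ref{secex} gives an example, and Section \ref{secdis} discusses what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{secpre}
\subsection{Gaussian process modeling}
Let $x_1,x_2,\dots$ be independent and uniform on $\Omega$, and let $Y_n=(f(x_1),\dots,f(x_n))^T$. The correlation function is
\[
\Psi_t(h)=\exp(-t\|h\|^2/2),\qquad t>0,
\]
where $\|\cdot\|$ is the Euclidean norm. The scale parameter $t$ is the inverse square of the length scale. Put $R_n(t)=(\Psi_t(x_j-x_k))_{j,k\le n}$ and $r(x)=(\Psi_t(x-x_j))_{j\le n}$. Under the model with variance $\sigma^2$, the conditional mean and variance at $x$ are
\[
f_{n,t}(x)=r(x)^TR_n(t)^{-1}Y_n,\qquad \sigma^2P_{n,t}^2(x)=\sigma^2\{1-r(x)^TR_n(t)^{-1}r(x)\}.
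\]

\subsection{Maximum likelihood estimation}
Define
\[
Q_n(t)=Y_n^TR_n(t)^{-1}Y_n,\qquad B_n(t)=-n^{-1}\log\det R_n(t).
\]
For given $t$, the likelihood is maximized by $\sigma^2=Q_n(t)/n$. The profile log-likelihood is $\frac n2\{B_n(t)-\log Q_n(t)\}$, up to a term free of $t$. For a search set $\cT\subset(0,\infty)$, let
\[
U_n=\sup_{t\in\cT}\{B_n(t)-\log Q_n(t)\}.
\]
We let $\hat t_n\in\cT$ be any measurable function of the first $n$ runs with
\begin{equation}\label{mle}
B_n(\hat t_n)-\log Q_n(\hat t_n)\ge U_n-2/n.
\end{equation}
This includes every exact maximizer. We write $\hat f_n=f_{n,\hat t_n}$ and $\hat\sigma_n^2=Q_n(\hat t_n)/n$.

\subsection{Reliability of confidence intervals}
The confidence interval with multiplier $q$ is $\hat f_n(x)\pm q\hat\sigma_nP_{n,\hat t_n}(x)$. It contains $f(x)$ exactly when $|Z_n(x)|\le q$, where
\[
Z_n(x)=\frac{f(x)-\hat f_n(x)}{\hat\sigma_nP_{n,\hat t_n}(x)}
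\]
is the \emph{standardized error}. We set $Z_n=0$ at the design points, and everywhere if $Y_n=0$. If the model and its parameters were correct, the standardized error would be standard normal.

\begin{defn}\label{defrel}
Let $2\le p\le\infty$. The confidence interval is $L_p$-reliable at $f$ if $\limsup_n\EE\|Z_n\|^2_{L_p(\Omega)}<\infty$.
\end{defn}

The notions of \citet{wang} bound the same ratio uniformly over a ball of functions. Definition \ref{defrel} asks for less, since it concerns one function. It is also unaffected by inflating the interval by a constant.

\subsection{Reproducing kernel Hilbert spaces and power functions}
Let $\cN_t$ be the reproducing kernel Hilbert space of $\Psi_t$ on $\RR^d$. For any center $x_0\in\RR^d$, its members are the functions
\begin{equation}\label{rkhs}
u(x)=\Psi_t(x-x_0)\sum_\alpha c_\alpha(x-x_0)^\alpha,\qquad \|u\|_t^2=\sum_\alpha c_\alpha^2\,\alpha!\,t^{-|\alpha|}<\infty,
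\end{equation}
see \citet{shs}. They are entire, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{growth}
|u(w)|\le\|u\|_t\exp(t\|\mathrm{Im}\,w\|^2),\qquad w\in\CC^d.
\end{equation}
For a finite set $S$, let
\[
P_{S,t}(x)=\sup\{u(x):\|u\|_t\le1,\ u|_S=0\}.
\]
Then $P_{n,t}=P_{\{x_1,\dots,x_n\},t}$, and $f_{n,t}$ is the interpolant of least norm, with $\|f_{n,t}\|_t^2=Q_n(t)$ \citep{wendland}. In particular, $Q_n(t)\ge\max_{j\le n}f(x_j)^2$. Clearly $P_{S,t}\le1$, and it decreases when $S$ grows. Taking $x_0=x$ in \eqref{rkhs} shows that it increases with $t$. We also use the standard updating formulas \citep[see, e.g.,][]{xustein}
\begin{equation}\label{update}
\frac{\det R_{n+1}(t)}{\det R_n(t)}=P^2_{n,t}(x_{n+1}),\qquad Q_{n+1}(t)=Q_n(t)+\frac{\{f(x_{n+1})-f_{n,t}(x_{n+1})\}^2}{P^2_{n,t}(x_{n+1})}.
\end{equation}
The first formula shows that $B_n(t)$ is nonnegative and nonincreasing in $t$.

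\subsection{Problem settings and summary of results}
We call $f$ \emph{analytic} if it is real analytic on a neighborhood of $\Omega$. We call it \emph{entire} if it is the restriction to $\Omega$ of a holomorphic function on $\CC^d$.

\begin{condition}\label{cond}
The function $f$ is not entire, and either
\begin{enumerate}
\item[(a)] $\cT=(0,\infty)$ and $f$ is analytic, or
\item[(b)] $\cT$ is compact and $f$ is continuous.
\end{enumerate}
\end{condition}

Case (a) is unrestricted maximum likelihood. Case (b) covers a fixed correlation function, and also the bounds on the length scale that software often imposes. In both cases $f$ lies in none of the spaces $\cN_t$. Our results are as follows.
\begin{enumerate}
\item[(i)] Under Condition \ref{cond}, the confidence interval is not $L_p$-reliable at $f$ for any $p\ge2$, and the failure is by a power of $n$.
\item[(ii)] For every nonzero analytic $f$, an imposed scale parameter gives almost exponentially short intervals, whose standardized errors at the successive runs have bounded mean square.
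\end{enumerate}
Throughout, we write
\[
m=m_n=n^{1/d},\qquad b_n=m/\log^2n.
\]
The letters $C$ and $c$ denote nonrandom positive constants that may change from line to line. They do not depend on $n$, but may depend on $d$, $f$ and the parameters fixed at that point. \emph{Eventually} means almost surely for all sufficiently large $n$.

\section{When the scale parameter is estimated}\label{secest}
\subsection{The unreliability of the confidence interval}
\begin{theorem}\label{thmmain}
Under Settings \ref{settings} and Condition \ref{cond}, almost surely
\begin{equation}\label{maineq}
\sum_{n\ge2}\frac1{b_n}\log\Big(1+\frac{Z_n(x_{n+1})^2}n\Big)=\infty
\quad\text{and}\quad
\sum_{n\ge2}\frac1{b_n}\int_\Omega\log\Big(1+\frac{Z_n(x)^2}n\Big)dx=\infty,
\end{equation}
while every term of both series is finite.
\end{theorem}

The statement is almost sure, so it is not driven by rare designs. Since $\log(1+a)\le a$ and $\sum1/(n\log^2n)<\infty$, we obtain the following consequence.

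\begin{corollary}\label{cormain}
Under the assumptions of Theorem \ref{thmmain}, almost surely
\[
\limsup_{n\to\infty}\frac{\log^2n}{n^{1/(2d)}}\|Z_n\|_{L_2(\Omega)}=\infty
\quad\text{and}\quad
\limsup_{n\to\infty}\frac{\log^2n}{n^{1/(2d)}}|Z_n(x_{n+1})|=\infty.
\]
Moreover, $\limsup_nn^{-1/d}(\log n)^4\,\EE\|Z_n\|^2_{L_2(\Omega)}=\infty$. In particular, the confidence interval is not $L_p$-reliable at $f$ for any $2\le p\le\infty$.
\end{corollary}

Thus infinitely many new runs fall outside the interval even after it is inflated by $n^{1/(2d)}/\log^2n$. For functions with a pole, a conclusion holds at all large sample sizes.

\begin{theorem}\label{thmpole}
Suppose Settings \ref{settings} hold and $\cT=(0,\infty)$. Let $f=g/h$, where $g$ is entire and real on $\RR^d$, and $h$ is a real polynomial without zeros in $\Omega$. Suppose $h(w_0)=0\ne g(w_0)$ for some $w_0\in\CC^d$. Then there is a constant $K$ such that, almost surely, for all large $N$,
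\[
\frac1N\sum_{n<N}Z_n(x_{n+1})^2\ge\frac{N^{1/d}}{(\log N)^K}.
\]
\end{theorem}

\subsection{The decay of the conditional variance}
The proofs rest on two properties of the correlation function that do not involve $f$. The first concerns the critical range $t\asymp n^{1/d}$. In this range $R_n(t)$ is neither governed by its polynomial limit as $t\to0$, nor by its spectral density alone.

\begin{prop}\label{proplimit}
There is a continuous function $\gamma:(0,\infty)\to(0,\infty)$ such that, almost surely and locally uniformly in $\tau$,
\[
B_n(\tau m)/m\to\gamma(\tau).
\]
For each compact set of values of $\tau$, there is $c>0$ such that
\begin{equation}\label{strict}
\gamma(\tau)-\gamma(\tau/\lambda)\ge c\log(1/\lambda),\qquad 1/2\le\lambda\le1.
\end{equation}
\end{prop}

The proof borrows two ideas from pluripotential theory. One is the submultiplicativity of Chebyshev constants \citep{zaharjuta,witt}. The other is the duality between weights and point configurations \citep{bb}. The result is close in spirit to the work of \citet{berman} on mean energies of Vandermonde determinants on complex manifolds. Here the points are real, and the determinant involves monomials of all degrees.

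By \eqref{update}, $B_n(t)$ is the average of $-\log P^2_{k,t}(x_{k+1})$ over the past runs. We compare it with the current value
\[
G_n(t)=-\int_\Omega\log P^2_{n,t}(x)\,dx.
\]
If $-\log P^2_{k,t}$ were proportional to $k^{1/d}$, the ratio $G_n/B_n$ would tend to $1+1/d$. In fact the ratio is strictly larger.

\begin{prop}\label{propgap}
For every $\tau_0>0$ there is $c_0\in(0,1)$ such that, eventually,
\[
G_n(t)\ge\Big(1+\frac{1+c_0}d\Big)B_n(t)\qquad\text{for all }\tau_0m\le t\le m\log^3n.
\]
\end{prop}

This explains Theorem \ref{thmmain}. A new run raises $U_n$ by about $(G_n-B_n)/n$, less a penalty $\log(1+Z_n(x_{n+1})^2/n)$. If the penalties are small, then $U_n$ grows faster than any multiple of $n^{1/d}$. A likelihood that large means that polynomials approximate $f$ faster than geometrically, so that $f$ is entire.

\section{When the scale parameter is imposed}\label{secimp}
We now keep the maximum likelihood estimate of the variance, and replace $\hat t_n$ by
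\begin{equation}\label{imposed}
t_n=2^{j/d}\log^2(2^j),\qquad 2^j\le n<2^{j+1},\quad j\ge1.
\end{equation}
The quantities $\hat f_n$, $\hat\sigma_n$ and $Z_n$ are defined as before, with $t_n$ in place of $\hat t_n$.

\begin{theorem}\label{thmimp}
Suppose Settings \ref{settings} hold, and $f$ is analytic and not identically zero. Under \eqref{imposed}, there are constants $C$ and $c$, depending on $f$ and $d$, such that almost surely, for all large $j$ and $n$,
\[
2^{-j}\sum_{2^j\le n<2^{j+1}}Z_n(x_{n+1})^2\le C
\quad\text{and}\quad
\sup_{x\in\Omega}\hat\sigma_nP_{n,t_n}(x)\le\exp\Big(-\frac{c\,n^{1/d}}{\log^2n}\Big).
\]
\end{theorem}

Hence, in each late dyadic block, at most a fraction $C/q^2$ of the new runs falls outside the interval with multiplier $q$. The running mean that diverges in Theorem \ref{thmpole} is now bounded.

\section{An example}\label{secex}
\citet{gramacy} use a sine function perturbed by a Cauchy density to illustrate the poor coverage obtained with a Gaussian correlation function. In the form used by \citet{wang}, it is
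\[
f(x)=\sin(4x)-\frac{0.001}{\pi\{(x-1.57)^2+0.05^2\}},\qquad x\in[0,1].
\]
The perturbation is small on $[0,1]$, but it has poles at $1.57\pm0.05i$. By Theorem \ref{thmpole}, under unrestricted maximum likelihood the mean squared standardized error over the first $N$ runs is eventually at least $N/(\log N)^K$. Under \eqref{imposed} it is bounded. The same holds for Runge's function $1/\{1+25(2x-1)^2\}$. Theorem \ref{thmmain} also applies to functions with branch points, such as $\log(1+\|x\|^2)$, in any dimension.

\section{Conclusions and discussion}\label{secdis}
For noiseless data at uniform random points of a cube, we have shown that the isotropic Gaussian correlation function with maximum likelihood estimates gives unreliable intervals at every analytic function that is not entire. With a compact search set, analyticity is not needed. For analytic functions, an imposed scale parameter restores reliability on average over the successive runs, and keeps the intervals almost exponentially short.

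Several questions are not settled here. First, we measure reliability by the size of the standardized error. We do not determine the volume of the set that the intervals miss, and for a general $f$ the failure is proved only for infinitely many $n$. Second, we prove no converse for entire functions. In view of \eqref{growth}, we expect the exact boundary to lie at entire functions of order two. Third, the unrestricted estimate is analyzed only for analytic functions. Finally, separate scale parameters for the coordinates, an estimated nugget, and deterministic designs are not covered.

\appendix
\section*{Appendix}
\section{Notation}\label{appnot}
Let $\mathcal F_n$ be the $\sigma$-field generated by $x_1,\dots,x_n$. Let $\cP_k$ be the space of real polynomials of total degree at most $k$, and let $\|p\|_I=\sup_I|p|$. Put $\kappa=(d!)^{1/d}$, so that $\dim\cP_{\lfloor\theta\kappa m\rfloor}\sim\theta^dn$. We fix numbers
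\[
d/(d+1)<\theta_1<\theta_2<\theta_3<1.
\]
For a cube $I$ of side $\delta$ and a nonzero $p\in\cP_k$, $k\ge1$, we use three classical inequalities:
\begin{align}
\mathrm{Vol}\{x\in I:|p(x)|\le e^{-sk}\|p\|_I\}&\le4d\,e^{-s}\delta^d,\qquad s>0,\label{remez}\\
|p(w)|&\le e^{k\,\omega(\mathrm{dist}(w,I)/\delta)}\|p\|_I,\qquad w\in\CC^d,\label{bw}\\
\|p\|_I^2&\le(k+1)^{2d}\delta^{-d}\int_I|p|^2.\label{nik}
\end{align}
Here $\omega$ is continuous and increasing, depends only on $d$, and has $\omega(0)=0$. The first is the Remez inequality of \citet{bg}. The other two are the Bernstein--Walsh and Nikolskii inequalities, applied in each coordinate. They also hold for complex coefficients.

Let $p$ be the Taylor polynomial of degree $k$ of $u\in\cN_t$ at $x_0\in\RR^d$. Cauchy's estimate on complex lines and \eqref{growth} give
\begin{equation}\label{taylor}
|u(w)-p(w)|\le2\|u\|_t\,(r/\varrho)^{k+1}e^{t\varrho^2}\qquad\text{if }\|w-x_0\|\le r\le\varrho/2.
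\end{equation}

\section{Proof of Theorem \ref{thmmain}}
We first list the lemmas that we need. They are proved in Appendix \ref{applem}, without using Propositions \ref{proplimit} and \ref{propgap}. Let $k_j$ be the least $k$ with $\dim\cP_k>j$.

\begin{lemma}\label{lemlow}
For every $S\subset\Omega$ with $j\le3n$ points, there is $p_S\in\cP_{k_j}$ with $\|p_S\|_\Omega=1$ such that, for all $t>0$ and $x\in\Omega$,
\begin{equation}\label{lowP}
-\log P^2_{S,t}(x)\le Cm+k_j\max\{\log(m/t),0\}-2\log|p_S(x)|.
\end{equation}
For fixed $\tau_0>0$ and all $t\ge\tau_0m$, we have
\begin{equation}\label{expmom}
\int_\Omega P_{S,t}(x)^{-2c/m}dx\le C.
\end{equation}
Moreover, for $N'\le N\le3n$, each of the variables
\[
W=\log\det R_N(t)-\EE\log\det R_N(t),\qquad W=\sum_{N'\le k<N}\{\log P^2_{k,t}(x_{k+1})+G_k(t)\}
\]
satisfies $\EE e^{\vartheta W/m}\le e^{Cn\vartheta^2}$ for $|\vartheta|\le c$. In particular, $|W|\le mn^{2/3}$ with probability at least $1-2\exp(-cn^{1/3})$.
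\end{lemma}

\begin{lemma}\label{lemflat}
Eventually, the following hold for all $0<t\le m$.
\begin{enumerate}
\item[(a)] $B_n(t)\le Cm+\theta_1\kappa m\log(m/t)$.
\item[(b)] For every $u\in\cN_t$ there is $p\in\cP_{\lfloor\theta_2\kappa m\rfloor}$ with $\|u-p\|^2_\Omega\le\|u\|_t^2e^{Cm}(t/m)^{\theta_2\kappa m}$.
\item[(c)] Every $p\in\cP_{\lfloor\theta_3\kappa m\rfloor}$ satisfies $\|p\|_\Omega\le e^{Cm}\max_{j\le n}|p(x_j)|$.
\item[(d)] $-\log P^2_{n,t}(x)\ge\theta_2\kappa m\log(m/t)-Cm$ for all $x\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemshort}
There is $c_d>0$, depending only on $d$, with the following property. For every $\varepsilon>0$ there is $\tau_1$ such that, eventually,
\[
|B_n(t)-c_dm^2/t|\le\varepsilon c_dm^2/t\qquad\text{for all }\tau_1m\le t\le m\log^4n.
\]
\end{lemma}

\begin{lemma}\label{lemzero}
Eventually, the following holds for all $m\le t\le m\log^3n$ and $0<s\le t$. If $\|u\|_s\le1$ and $u$ vanishes at $x_1,\dots,x_n$, then $|u(w)|\le\exp(-cm^2/t)$ for all $w\in\CC^d$ within distance $cm/t$ of $\Omega$.
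\end{lemma}

\begin{lemma}\label{lemQ}
If $f$ is analytic, then eventually $Q_n(t)\le Ct^{d/2}$ for all $t\ge\frac14m\log^2n$.
\end{lemma}

We now prove the theorem. As $f$ is continuous and not identically zero, eventually $Q_n(t)\ge c$ for all $t$.

\medskip\noindent\textbf{Step 0: $U_n$ is finite when $Y_n\ne0$.} In case (b) this follows from continuity in $t$. In case (a), only $t\to0$ needs attention. Let $k=k_{n-1}$, so that $\dim\cP_{k-1}<n$. Since $f$ is analytic and not a polynomial, almost surely no element of $\cP_{k-1}$ interpolates $Y_n$. Hence some vector $a$ annihilates the values of $\cP_{k-1}$ on the design and has $a^TY_n\ne0$. Expanding $\Psi_t$ gives $a^TR_n(t)a=O(t^k)$, so $\log Q_n(t)\ge k\log(1/t)-O(1)$. On the other hand, $B_n(t)\le k\log(1/t)+O(1)$ by \eqref{update} and \eqref{lowP}. Thus $U_n<\infty$ and $\hat t_n$ exists.

\medskip\noindent\textbf{Step 1: a large likelihood forces $f$ to be entire.} By Lemma \ref{lemflat}(a) and monotonicity, $B_n(t)\le Cm$ for $t\ge m$. So if $U_n\ge C'm$ with $C'$ large, then $\hat t_n<m$. In that case \eqref{mle} and Lemma \ref{lemflat}(a) give
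\[
\|\hat f_n\|^2_{\hat t_n}=Q_n(\hat t_n)\le e^{Cm-U_n}(m/\hat t_n)^{\theta_1\kappa m}.
\]
By Lemma \ref{lemflat}(b) and $\theta_1<\theta_2$, there is $q_n\in\cP_{\lfloor\theta_2\kappa m\rfloor}$ with
\begin{equation}\label{approx}
\max_{j\le n}|f(x_j)-q_n(x_j)|\le e^{Cm-U_n/2}.
\end{equation}
Suppose that $U_n/m\to\infty$. Applying Lemma \ref{lemflat}(c) to $q_{n+1}-q_n$ gives $m^{-1}\log\|q_{n+1}-q_n\|_\Omega\to-\infty$. By \eqref{bw}, $q_n$ converges locally uniformly on $\CC^d$. The limit is entire and agrees with $f$ on the dense set $\{x_j\}$, so $f$ is entire. Under Condition \ref{cond}, therefore,
\begin{equation}\label{notinf}
\liminf_nU_n/m<\infty\quad\text{almost surely.}
\end{equation}

\noindent\textbf{Step 2: a recursion.} Let
\[
\xi_n=-\log P^2_{n,\hat t_n}(x_{n+1}),\qquad\zeta_n=\log(1+Z_n(x_{n+1})^2/n).
\]
By \eqref{update}, $\zeta_n=\log Q_{n+1}(\hat t_n)-\log Q_n(\hat t_n)$ once $Y_n\ne0$. Using $\hat t_n$ as a candidate in the definition of $U_{n+1}$ gives
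\begin{equation}\label{rec}
U_{n+1}\ge U_n-\frac2n+\frac{\xi_n-B_n(\hat t_n)}{n+1}-\zeta_n.
\end{equation}
By \eqref{lowP} and \eqref{remez}, the terms in \eqref{maineq} are finite. For nonnegative adapted variables, a series converges almost surely on the event where the series of conditional expectations converges. So it suffices to show that the event
\[
\mathcal A=\Big\{\sum_n\zeta_n/b_n<\infty\Big\}
\]
is null. On $\mathcal A$, Kronecker's lemma gives $\sum_{n<N}\zeta_n=o(b_N)$.

In case (b), $\hat t_n$ is bounded, and Lemma \ref{lemflat}(a) and (d) give $\xi_n-B_n(\hat t_n)\ge cm\log n$ eventually. Summing \eqref{rec} shows that $U_n/m\to\infty$ on $\mathcal A$. By \eqref{notinf}, $\mathcal A$ is null. From now on we are in case (a).

\medskip\noindent\textbf{Step 3: a lower bound for the gain.} Lemmas \ref{lemshort} and \ref{lemQ} at $t=m\log^2n$ show that eventually
\begin{equation}\label{apriori}
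U_n\ge cb_n.
\end{equation}
Also $B_n(\hat t_n)\ge U_n-C$, while $B_n(t)\le Cm/\log^3n$ for $t\ge m\log^3n$. Hence $\hat t_n\le m\log^3n$ eventually.

Fix $A>0$. By Lemma \ref{lemflat}(a) and (d), there is $\tau_0=\tau_0(A)\in(0,1)$ such that, eventually, $\hat t_n<\tau_0m$ implies
\[
\xi_n-B_n(\hat t_n)\ge2Am/d.
\]
If $\hat t_n\ge\tau_0m$, then Proposition \ref{propgap} gives
\[
G_n(\hat t_n)-B_n(\hat t_n)\ge(1+c_0)(U_n-C)/d.
\]
The variables $1\{\hat t_n\ge\tau_0m\}\{\xi_n-G_n(\hat t_n)\}/(n+1)$ are martingale differences, and by \eqref{expmom} their variances are at most $Cm^2/n^2$. Since $\sum m^{2/3}/n^2<\infty$, their partial sums are $o(m^{2/3})$ almost surely. Therefore, eventually,
\begin{equation}\label{rec2}
U_{n+1}\ge U_n+\frac{1+c_0}{d(n+1)}\min(U_n,Am)-\zeta_n-\varepsilon_n,\qquad\sum_{n<N}\varepsilon_n=o(m_N^{2/3}).
\end{equation}

\noindent\textbf{Step 4: self-improvement.} On $\mathcal A$, put $W_n=U_n+\sum_{j<n}(\zeta_j+\varepsilon_j)$. By \eqref{apriori}, $W_n/U_n\to1$. So for large $n$,
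\[
W_{n+1}\ge W_n+\frac{1+c_0/2}{dn}\min(W_n,Am).
\]
Let $v_n=\min(W_n/m,A)>0$. Since $m_{n+1}\le m_n(1+1/(dn))$, we get
\begin{equation}\label{rec3}
v_{n+1}\ge\min\Big\{A,\ v_n\Big(1+\frac{c_0}{4dn}\Big)\Big\}.
\end{equation}
The harmonic series diverges, so $v_n=A$ for all large $n$. Letting $A$ run through the integers gives $U_n/m\to\infty$ almost surely on $\mathcal A$. By \eqref{notinf}, $\mathcal A$ is null. \qed

\section{Proof of Theorem \ref{thmpole}}
The function $f$ is analytic. It is not entire, since otherwise $g=fh$ would vanish at $w_0$. We first show that $U_n\le Am/2$ eventually, for a nonrandom $A$.

Let $g_n$ be the Taylor polynomial of $g$ at the origin of degree $\lfloor\theta_2\kappa m\rfloor$. On every bounded set, $m^{-1}\log\sup|g-g_n|\to-\infty$. Suppose that $n$ is large and $U_n>Am/2$, with $A$ large. By \eqref{approx}, the polynomial $g_n-hq_n$ is at most $e^{(C-A/4)m}$ in absolute value on the design. Its degree is at most $\theta_3\kappa m$. By Lemma \ref{lemflat}(c) and \eqref{bw},
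\[
|g_n(w_0)|=|(g_n-hq_n)(w_0)|\le e^{(C'-A/4)m}.
\]
This is impossible for $A>4C'$, because $g_n(w_0)\to g(w_0)\ne0$.

Use \eqref{rec2} with this $A$. Let $N_0=\lceil N/\log^LN\rceil$, where $Lc_0/(4d)>2$. Suppose that $N$ is large and
\[
\sum_{N_0\le n<N}\zeta_n\le b_{N_0}/\log N.
\]
By \eqref{apriori}, $W_n=U_n+\sum_{N_0\le j<n}(\zeta_j+\varepsilon_j)$ equals $(1+o(1))U_n$ uniformly on $N_0\le n\le N$. So \eqref{rec3} holds on this range, and $v_n<A$ there. It follows that
\[
v_N\ge c\,(N/N_0)^{c_0/(4d)}/\log^2N>A,
\]
a contradiction. Hence, for all large $N$,
\[
\sum_{N_0\le n<N}Z_n(x_{n+1})^2\ge N_0\sum_{N_0\le n<N}\zeta_n\ge N_0b_{N_0}/\log N.
\]
This is the assertion. \qed

\section{Proof of Theorem \ref{thmimp}}
Let $N=2^j$ and $t=t_N$. Lemma \ref{lemQ} gives $Q_{2N}(t)\le Ct^{d/2}$ for large $j$. Given $x_i$, the $i$th row sum of $R_N(t)$ is one plus a sum of independent variables in $[0,1]$, with mean at most $N(2\pi/t)^{d/2}$. By the Chernoff bound and the Borel--Cantelli lemma, all row sums are eventually at most $CNt^{-d/2}$. Since $\|Y_N\|^2\ge cN$ eventually, we get $Q_N(t)\ge ct^{d/2}$. By \eqref{update},
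\[
\sum_{N\le n<2N}\log(1+Z_n(x_{n+1})^2/n)=\log\frac{Q_{2N}(t)}{Q_N(t)}\le C.
\]
On the set where $\log(1+a)\le C$, we have $a\le e^C\log(1+a)$. The first claim follows. The second follows from Lemmas \ref{lemzero} and \ref{lemQ}. \qed

\section{Proof of Proposition \ref{proplimit}}
Fix $\tau>0$ and let $t=\tau m$. Let $\mathcal H$ be the space of entire functions $F=\sum c_\alpha w^\alpha$ with
\[
|F|_t^2=\sum|c_\alpha|^2\alpha!\,t^{-|\alpha|}<\infty.
\]
Its kernel is $e^{tw\cdot\bar w'}$. Products of kernels satisfy $|F_1F_2|_{s_1+s_2}\le|F_1|_{s_1}|F_2|_{s_2}$, and $|F|_t$ decreases in $t$. For $\mathbf w\in(\CC^d)^N$, put
\[
D(\mathbf w)=\det(e^{tw_i\cdot\bar w_j})_{i,j\le N}.
\]
For real points, $\log D=\log\det R_N(t)+t\sum\|x_i\|^2$. By the Cauchy--Binet formula, $D$ is a sum of squared moduli of entire functions of $\mathbf w$, multiplied by powers of $t$. So $\log D$ is plurisubharmonic in $\mathbf w$ and convex in $\log t$.

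For bounded $V:\Omega\to\RR$, let $T_V$ be the positive trace class operator on $\mathcal H$ with quadratic form $\int_\Omega|F|^2e^{mV}$. Put
\[
E_V(F)=|F|_t^2+\int_\Omega|F|^2e^{mV},\qquad\Lambda_n(V)=\frac1{nm}\log\det(I+T_V).
\]
Fredholm's expansion reads
\begin{equation}\label{fred}
\det(I+T_V)=\sum_{N\ge0}\frac1{N!}\int_{\Omega^N}D(\mathbf x)\,e^{m\sum V(x_i)}d\mathbf x.
\end{equation}

\noindent\textbf{Step 1: a pointwise bound.} Let $V$ be continuous and $\varepsilon>0$. We claim that there is $\delta\in(0,1)$ such that, for large $n$,
\begin{equation}\label{bm}
|F(w)|^2e^{mV(x)}\le e^{\varepsilon m}E_V(F),\qquad F\in\mathcal H,\ x\in\Omega,\ \|w-x\|\le\delta.
\end{equation}
Write $F=F_0+F_1$, where $F_0$ contains the terms of degree at most $C_1m$. If $C_1$ is large, the Cauchy--Schwarz inequality gives $|F_1|^2\le e^{-m\|V\|_\Omega}|F|_t^2$ within distance one of $\Omega$. Cover $\Omega$ by finitely many subcubes on which $V$ oscillates by at most $\varepsilon/4$. On a subcube containing $x$, apply \eqref{nik} to $F_0$, and then \eqref{bw} with $\delta$ small. This proves \eqref{bm}.

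Now let $N\le2n$, $x_i\in\Omega$ and $\|w_i-x_i\|\le\delta$. By \eqref{bm}, the quadratic form $\sum_i|F(w_i)|^2e^{mV(x_i)}$ is at most $Ne^{\varepsilon m}E_V(F)$. The product of its $N$ largest eigenvalues is $D(\mathbf w)e^{m\sum V(x_i)}$. By the min-max principle,
\begin{equation}\label{upper}
\frac1{nm}\log D(\mathbf w)\le\Lambda_n(V)-\frac1n\sum_iV(x_i)+2\varepsilon+o(1).
\end{equation}

\noindent\textbf{Step 2: $\Lambda_n(V)$ converges for continuous $V$.} Order the monomials by the graded lexicographic order. Let $h_n(\alpha)$ be the minimum of $E_V(p)$ over polynomials $p$ with leading term $w^\alpha$. Orthogonalization gives
\[
\log\det(I+T_V)=\sum_\alpha a_n(\alpha),\qquad a_n(\alpha)=\log\frac{h_n(\alpha)}{|w^\alpha|_t^2}\ge0.
\]
The choice $p=w^\alpha$ gives $a_n(\alpha)\le\log(1+e^{m\|V\|_\Omega}t^{|\alpha|}/\alpha!)$. Hence $a_n(\alpha)\le Cm$ always, and $a_n(\alpha)\le e^{-|\alpha|}$ for $|\alpha|>C_1m$ if $C_1$ is large. In particular, $\Lambda_n(V)$ is bounded.

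Let $n'$ be much larger than $n$, and put $m'=m_{n'}$, $t'=\tau m'$ and $j=\lfloor m'/m\rfloor$. For $|\alpha'|\le C_1m'$, write $\alpha'=j\alpha+\rho$ with $0\le\rho_i<j$. Let $p$ attain $h_n(\alpha)$. The polynomial $w^\rho p^j$ has leading term $w^{\alpha'}$. By \eqref{bm},
\[
\int_\Omega|x^\rho p^j|^2e^{m'V}\le e^{Cm}\{e^{\varepsilon m}h_n(\alpha)\}^j.
\]
Multiplication by a coordinate increases $|\cdot|_{t'}$ by at most a constant factor on polynomials of degree at most $C_1m'$. Since $t'\ge jt$, we also have $|w^\rho p^j|_{t'}^2\le C^jh_n(\alpha)^j$. As $|\log h_n(\alpha)|\le Cm$, it follows that
\[
\frac{\log h_{n'}(\alpha')}{m'}\le\frac{\log h_n(\alpha)}m+\varepsilon+o(1).
\]
Here $o(1)$ tends to zero, uniformly in $\alpha'$, as $m\to\infty$ and $m'/m\to\infty$. By Stirling's formula, $m^{-1}\log|w^\alpha|_t^2=H(\alpha/m)+o(1)$, where $H(a)=\sum a_i\log\{a_i/(e\tau)\}$ is continuous. Also $\alpha'/m'-\alpha/m=o(1)$. Therefore
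\[
a_{n'}(\alpha')/m'\le a_n(\alpha)/m+\varepsilon+o(1).
\]
Each $\alpha$ arises from at most $j^d\le n'/n$ indices $\alpha'$. Summing gives $\Lambda_{n'}(V)\le\Lambda_n(V)+C\varepsilon+o(1)$. Thus $\limsup\Lambda_n(V)\le\liminf\Lambda_n(V)$. Call the limit $\Lambda(V)$, and put
\[
\cE=\inf\Big\{\Lambda(V)-\int_\Omega V:\ V\text{ continuous}\Big\}.
\]
Taking expectations in \eqref{upper} with $w_i=x_i$ gives
\begin{equation}\label{limsup}
\limsup_n\frac1{nm}\EE\log D(x_1,\dots,x_n)\le\cE.
\end{equation}
By \eqref{update} and \eqref{expmom}, the left side is finite, and hence so is $\cE$.

\medskip\noindent\textbf{Step 3: one good configuration.} Divide $\Omega$ into $J$ congruent cubes $I_1,\dots,I_J$. We claim that there is a configuration $\mathbf x^0$, with $N_l=n/J+O(\sqrt n)$ points in $I_l$, such that
\begin{equation}\label{good}
\log D(\mathbf x^0)\ge(\cE-o(1))nm.
\end{equation}
For $v\in\RR^J$, let $V_v$ equal $v_l$ on $I_l$, and let $\Gamma_n(v)=\Lambda_n(V_v)-\int V_v$. In \eqref{fred}, keep only the configurations with $\lceil2n/J\rceil$ points in each cube with $v_l>0$ and no other points. Jensen's inequality, \eqref{update} and \eqref{expmom} give
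\[
\Gamma_n(v)\ge J^{-1}\sum_l|v_l|-C.
\]
Since $\Gamma_n(0)\le C$, the function $\Gamma_n$ has a minimizer $v^n$, and these minimizers are bounded.

Suppose $v^n\to v$ along a subsequence. For $\varepsilon>0$, choose a continuous $V\le V_v-\varepsilon$ with $\int V\ge\int V_v-2\varepsilon$. For large $n$ in the subsequence, $\Lambda_n(V_{v^n})\ge\Lambda_n(V)$. Hence $\liminf\Gamma_n(v^n)\ge\cE$.

After normalization, \eqref{fred} with $V=V_{v^n}$ is a probability distribution on configurations. Write $T=T_V=\sum_lT_l$, where $T_l$ is the contribution of $I_l$, and put $A_l=(I+T)^{-1/2}T_l(I+T)^{-1/2}$. Differentiating $\log\det(I+T)$ in $v_l$ shows that the number $N_l$ of points in $I_l$ has mean $\mathrm{tr}A_l$ and variance $\mathrm{tr}A_l-\mathrm{tr}A_l^2$. By minimality, $\mathrm{tr}A_l=n/J$. So $\sum_l(N_l-n/J)^2\le2n$ with probability at least $1/2$. Since $\sum1/N!=e$, some configuration in this event satisfies
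\[
D(\mathbf x^0)\,e^{m\sum_lN_lv^n_l}\ge\det(I+T)/(2e).
\]
This proves \eqref{good}.

\medskip\noindent\textbf{Step 4: from one configuration to a random one.} Fix $\eta\in(0,1/2)$ and $\varepsilon>0$. Choose a continuous $V$ with $\Lambda(V)-\int V\le\cE+\varepsilon$, and take $\delta$ from Step 1. Choose cubes of diameter at most $\delta/4$ on which $V$ oscillates by at most $\varepsilon$. Let $\mathbf x^0$ be as in Step 3, with $N=\sum N_l$ points. Let the $y_i$ be independent, with $y_i$ uniform on the cube of $x_i^0$. For $s\in\CC$, put
\[
\mathbf x(s)=\mathbf x^0+s(\mathbf y-\mathbf x^0),\qquad\phi(s)=\frac1{nm}\log D(\mathbf x(s)).
\]
The function $\phi$ is subharmonic. For large $n$, \eqref{upper} gives $\phi\le\cE+5\varepsilon$ on $|s|\le4$, and \eqref{good} gives $\phi(0)\ge\cE-\varepsilon$.

Let $\nu$ be the harmonic measure at $0$ of the disc $|s|<4$ slit along $[1-\eta,1]$. The slit has mass $\nu_\eta>0$, which depends only on $\eta$. The inequality $\phi(0)\le\int\phi\,d\nu$ \citep[Chapter 4]{ransford} shows that the $\nu$-average of $\phi$ over the slit is at least $\cE-6\varepsilon/\nu_\eta$. Taking expectations, there is a nonrandom $s\in[1-\eta,1]$ with
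\begin{equation}\label{slit}
\EE\phi(s)\ge\cE-6\varepsilon/\nu_\eta.
\end{equation}

For this $s$, the point $x_i(s)$ is uniform on a part of its cube of relative volume $s^d$. After a random permutation of its points, $\mathbf x(s)$ has a density on $\Omega^N$ bounded by
\[
s^{-dN}J^N\prod_lN_l!/N!\le e^{C\eta n+o(n)}.
\]
The moment bound in Lemma \ref{lemlow} also holds for $\log D$, which differs from $\log\det R_N(t)$ by a sum of independent terms of size $O(m)$. Jensen's inequality with $\vartheta=c\sqrt\eta$ therefore gives
\[
\EE\log D(\mathbf x(s))\le\EE\log D(x_1,\dots,x_N)+\frac m\vartheta\{C\eta n+o(n)+Cn\vartheta^2\}.
\]
The constants $c$ and $C$ here depend only on $d$ and $\tau$. By \eqref{expmom}, replacing $N$ by $n$ changes the expectation on the right by $O(m\sqrt n)$. With \eqref{slit},
\[
\liminf_n\frac1{nm}\EE\log D(x_1,\dots,x_n)\ge\cE-6\varepsilon/\nu_\eta-C\sqrt\eta.
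\]
Let $\varepsilon\to0$ and then $\eta\to0$. Together with \eqref{limsup}, this proves
\[
\EE B_n(\tau m)/m\to\gamma(\tau):=\tau d/3-\cE.
\]
The limit $\cE$ is a finite convex function of $\log\tau$, so $\gamma$ is continuous. Lemma \ref{lemlow} gives almost sure convergence for rational $\tau$. Monotonicity in $\tau$ makes it locally uniform.

\medskip\noindent\textbf{Step 5: proof of \eqref{strict}.} Let $\tau$ lie in a compact set, and let $n/2\le k<n$ and $x\in\Omega$. Choose $u$ vanishing at $x_1,\dots,x_k$, with $\|u\|_t=1$ and $u(x)=P_{k,t}(x)$. Expand $u$ as in \eqref{rkhs} with center $x$. By Lemma \ref{lemzero} for the first $\lceil n/2\rceil$ points, eventually $|u|\le e^{-c_1m}$ on a complex ball about $x$ of fixed radius. So for a small fixed $\delta$, the series $\sum c_\alpha w^\alpha$ is at most $e^{-c_1m/2}$ on the polydisc of radius $\delta$. By Parseval's identity,
\[
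\sum_\alpha c_\alpha^2\delta^{2|\alpha|}\le e^{-c_1m}.
\]
Choose $c_2\le\min(c_1,\tau\delta^2)$ for all $\tau$ in the compact set. For $|\alpha|\le c_2m$ we have $\alpha!\,t^{-|\alpha|}\le\delta^{2|\alpha|}$.

Now replace $\Psi_t$ by $\Psi_{t/\lambda}$ in the expansion of $u$. The new function has the same zeros and the same value at $x$. Its squared norm in $\cN_{t/\lambda}$ is
\[
\sum_\alpha c_\alpha^2\,\alpha!\,t^{-|\alpha|}\lambda^{|\alpha|}\le e^{-c_1m}+\lambda^{c_2m}\le2\lambda^{c_2m}.
\]
Thus $P^2_{k,t/\lambda}(x)\ge\frac12\lambda^{-c_2m}P^2_{k,t}(x)$. For $k<n/2$ we use $P_{k,t/\lambda}\ge P_{k,t}$. Summing the logarithms in \eqref{update} proves \eqref{strict} with $c=c_2/2$. Since $\gamma\ge0$, it also follows that $\gamma>0$. \qed

\section{Proof of Proposition \ref{propgap}}
Fix $\lambda\in[1/2,1)$ and put $n'=\lceil\lambda^dn\rceil$. Consider the grid $t=\tau_0m(1+1/\log n)^l$, $l\ge0$, up to $2m\log^3n$. It has $O(\log^2n)$ points. Since $G_k(t)$ increases with $k$, Lemma \ref{lemlow} and \eqref{update} show that eventually, for all $t$ in the grid,
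\begin{equation}\label{back}
(n-n')G_n(t)\ge\sum_{n'\le k<n}G_k(t)\ge nB_n(t)-n'B_{n'}(t)-mn^{2/3}.
\end{equation}
The deterministic lower bounds that we derive from \eqref{back} change by a factor $1+o(1)$ between neighboring grid points. As $G_n(t)$ decreases in $t$, they extend to all $t$ in the range.

For $t\ge\tau_1m$, Lemma \ref{lemshort} and \eqref{back} give
\[
G_n(t)\ge\Big\{\frac{1-\varepsilon-(1+\varepsilon)\lambda^{d+2}}{1-\lambda^d}-o(1)\Big\}\frac{c_dm^2}t,\qquad B_n(t)\le(1+\varepsilon)\frac{c_dm^2}t.
\]
As $\lambda\to1$, the ratio $(1-\lambda^{d+2})/(1-\lambda^d)$ tends to $1+2/d$. Choose $\lambda$ close to one, then $\varepsilon$ small, and then $\tau_1$. This gives $G_n(t)\ge(1+3/(2d))B_n(t)$ for $\tau_1m\le t\le m\log^3n$.

For $t=\tau m$ with $\tau_0\le\tau\le\tau_1$, we use \eqref{back} with a new $\lambda$. By Proposition \ref{proplimit}, uniformly in $\tau$,
\[
\frac{G_n(t)}m+o(1)\ge\frac{\gamma(\tau)-\lambda^{d+1}\gamma(\tau/\lambda)}{1-\lambda^d}\ge\frac{1-\lambda^{d+1}}{1-\lambda^d}\gamma(\tau)+\frac{c\lambda^{d+1}\log(1/\lambda)}{1-\lambda^d}.
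\]
The first coefficient on the right is at least one and tends to $1+1/d$ as $\lambda\to1$. The last term tends to $c/d$. So for $\lambda$ close to one, the right side is at least $(1+1/d)\gamma(\tau)+c/(2d)$. Since $B_n(t)/m\to\gamma(\tau)$ uniformly and $\gamma$ is bounded on $[\tau_0,\tau_1]$, the assertion follows. \qed

\section{Proofs of the lemmas}\label{applem}
\subsection{Proof of Lemma \ref{lemlow}}
As $\dim\cP_{k_j}>j$, some $p_S\in\cP_{k_j}$ with $\|p_S\|_\Omega=1$ vanishes on $S$. It can be chosen measurably in $S$. We have $k_j\le Cm$. By \eqref{bw} and Parseval's identity on the unit polydisc, the squares of its coefficients sum to at most $e^{Cm}$. For $t\le m$, \eqref{rkhs} gives
\[
\|\Psi_tp_S\|_t^2\le e^{Cm}(m/t)^{k_j}.
\]
Also $\Psi_t\ge e^{-Cm}$ on $\Omega$. This proves \eqref{lowP} for $t\le m$, and larger $t$ follow by monotonicity. Then \eqref{remez} gives \eqref{expmom}.

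By \eqref{expmom}, the second $W$ is a sum of martingale differences that are conditionally subexponential with scale $Cm$. For the first $W$, put $L_i=\log P^2_{S_i,t}(x_i)$, where $S_i=\{x_1,\dots,x_N\}\setminus\{x_i\}$. Then $\log\det R_N(t)-L_i$ does not depend on $x_i$. So the $i$th Doob martingale difference is $\EE[L_i|\mathcal F_i]-\EE[L_i|\mathcal F_{i-1}]$. By \eqref{expmom} and Jensen's inequality, it is also conditionally subexponential with scale $Cm$. In both cases, each difference $\Delta_i$ satisfies $\EE[e^{\vartheta\Delta_i/m}|\mathcal F_{i-1}]\le e^{C\vartheta^2}$ for $|\vartheta|\le c$. Multiplying these bounds and applying Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma \ref{lemflat}}
We first prove a norming inequality by a compression argument in the manner of \citet{lw}. Take $N$ independent uniform points in a cube $I$, and suppose that $k\ge1$ and $M=\dim\cP_k\le(1-\varepsilon)N$. We claim that, with probability at least $1-e^{-N}$,
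\begin{equation}\label{norming}
\|p\|_I\le e^{C_\varepsilon k}\max_{j\le N}|p(x_j)|\qquad\text{for all }p\in\cP_k,
\end{equation}
where $C_\varepsilon$ depends only on $\varepsilon$ and $d$.

Almost surely, $\{p:\max_j|p(x_j)|\le1\}$ is a bounded polytope, and $\|p\|_I$ attains its maximum at a vertex. A vertex interpolates signs at $M$ of the points, so there are at most $4^N$ candidates. Each candidate is independent of the other $N-M$ points. If its norm exceeds $e^{sk}$, then by \eqref{remez} it lies in the polytope with conditional probability at most $(4de^{-s})^{\varepsilon N}$, for $s\ge\log(4d)$. A large $s$ proves \eqref{norming}. Part (c) follows by the Borel--Cantelli lemma.

For (a), sum \eqref{lowP} along the design. We have $n^{-1}\sum_{j<n}k_j\sim\kappa md/(d+1)$. By \eqref{remez}, the terms $-2\log|p_S(x_{j+1})|$ are conditionally subexponential with scale $Cm$, and they do not depend on $t$. So their average is eventually at most $Cm$.

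Part (b) is \eqref{taylor} with $r=\sqrt d$ and $\varrho=2\sqrt{dm/t}$. For (d), let $u$ vanish on the design with $\|u\|_t\le1$. The polynomial $p$ from (b) is at most $\|u-p\|_\Omega$ on the design, so (c) gives $\|u\|_\Omega\le(1+e^{Cm})\|u-p\|_\Omega$. \qed

\subsection{Proof of Lemma \ref{lemshort}}
The spectral density of $\Psi_t$ is $S(y)=(2\pi/t)^{d/2}e^{-2\pi^2\|y\|^2/t}$. Put $e_y=(e^{2\pi iy\cdot x_j})_{j\le n}$. List $\mathbb Z^d$ as $l_1,l_2,\dots$ in order of increasing length. Lattice point counting gives $2\pi^2n^{-1}\sum_{j\le n}\|l_j\|^2\sim c_dm^2$ for some $c_d>0$.

We have $R_n(t)=\int_{[0,1]^d}\sum_jS(l_j+y)\,e_{l_j+y}e_{l_j+y}^*\,dy$. Keep the terms with $j\le n$, and use the concavity of $\log\det$. This gives
\[
\log\det R_n(t)\ge\sum_{j\le n}\int_{[0,1]^d}\log S(l_j+y)\,dy+2\log|\det(e_{l_1},\dots,e_{l_n})|.
\]
The last determinant is a nonzero Laurent polynomial with integer coefficients in $nd$ independent uniform points of the unit circle. Its expected log-modulus is nonnegative, by Jensen's formula applied in each variable \citep{mahler}. Therefore
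\[
\EE B_n(t)\le(1+o(1))c_dm^2/t+C\log n.
\]
By Lemma \ref{lemlow}, on a grid of ratio $1+1/\log n$, eventually $B_n(t)\le\EE B_n(t)+mn^{-1/3}$. Monotonicity in $t$ gives the upper bound of the lemma.

For the lower bound, let $\eta\in(0,1)$ and $L=1+\eta$. For $h\in[-1,1]^d$ and $t\ge1$, Poisson summation gives
\[
\Big|\Psi_t(h)-L^{-d}\sum_jS(l_j/L)e^{2\pi il_j\cdot h/L}\Big|\le Ce^{-\eta^2t/2}.
\]
So the $k$th largest eigenvalue of $R_n(t)$ is at most
\[
n\sum_{j\ge k}S(l_j/L)+Cne^{-\eta^2t/2}\le C_\eta n\exp\Big\{-\frac{2\pi^2(1-\eta)\|l_k\|^2}{L^2t}\Big\}.
\]
The last step holds for $k\le n$ and $t\ge\tau_1m$, with $\tau_1$ large depending on $\eta$. Multiplying over $k$ gives
\[
B_n(t)\ge\{(1-\eta)L^{-2}-o(1)\}c_dm^2/t-C\log n.
\]
It remains to take $\eta$ small. \qed

\subsection{Proof of Lemma \ref{lemzero}}
Divide $\Omega$ into cubes of side $\delta=1/\lceil Kt/m\rceil$, with $K\ge1$ chosen below. Put $k=\lfloor\delta m/8\rfloor$, so that $k\asymp m^2/t$ and $\dim\cP_k\le\delta^dn/4$ for large $n$. As $t$ varies, the total number of cubes is at most a power of $\log n$. By the Chernoff bound and \eqref{norming}, eventually each cube contains at least $\delta^dn/2$ design points and satisfies \eqref{norming} with $\varepsilon=1/2$.

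Fix a cube, and let $p$ be the Taylor polynomial of $u$ of degree $k$ at its center. Apply \eqref{taylor} with $r=2\sqrt d\,\delta$ and $\varrho=Mr$, where $M\ge2$. Within complex distance $\delta$ of the cube,
\[
|u-p|\le\eta:=2M^{-k-1}e^{tM^2r^2}.
\]
In particular, $|p|\le\eta$ at the design points of the cube. By \eqref{norming} and \eqref{bw}, $|u|\le2e^{C_0k}\eta$ on the same neighborhood, where $C_0$ depends only on $d$. Take $M=e^{C_0+2}$. Then take $K$ so large that $tM^2r^2\le4dM^2\delta m/K\le k$. This gives $|u|\le e^{-k}$. \qed

\subsection{Proof of Lemma \ref{lemQ}}
We approximate $f$ by a Gaussian convolution with correction terms, a device used for instance by \citet{krv}. Let $\psi$ be smooth and compactly supported in the neighborhood where $f$ is analytic, with $\psi=1$ near $\Omega$. For $J=\lfloor c_1t\rfloor$ and $0\le s\le1/t$, put
\[
v_s=\sum_{j\le J}\frac{(-s\Delta/2)^jf}{j!}.
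\]
On the support of $\psi$, we have $|\partial^\alpha f|\le C^{|\alpha|+1}|\alpha|!$. If $c_1$ is small, the $j$th term of $v_s$ and its derivatives up to order two are therefore at most $C(j+1)^2e^{-j}$. So $v_s$ and $\nabla v_s$ are uniformly bounded. By telescoping, $|(\partial_s+\Delta/2)v_s|\le Ce^{-ct}$.

Let $g_s=e^{s\Delta/2}(\psi v_s)$, where $e^{s\Delta/2}$ is convolution with the $N(0,sI)$ density. Then $g_0=f$ on $\Omega$, and
\[
\partial_sg_s=e^{s\Delta/2}\{\psi(\partial_s+\Delta/2)v_s+\nabla\psi\cdot\nabla v_s+v_s\Delta\psi/2\}.
\]
The last two terms in braces vanish near $\Omega$. Hence $|\partial_sg_s|\le Ce^{-ct}$ on $\Omega$, and $g=g_{1/t}$ satisfies $\|f-g\|_\Omega\le Ce^{-ct}$. Since $g=(t/2\pi)^{d/2}\,\Psi_t*(\psi v_{1/t})$, we also have
\[
\|g\|_t^2\le(t/2\pi)^{d/2}\|\psi v_{1/t}\|^2_{L_2}\le Ct^{d/2}.
\]

Let $S_i=\{x_1,\dots,x_n\}\setminus\{x_i\}$. By \eqref{expmom}, Markov's inequality and the Borel--Cantelli lemma, eventually $P_{S_i,t}(x_i)\ge P_{S_i,m}(x_i)\ge e^{-Cm\log n}$ for all $i\le n$ and $t\ge m$. The function of least norm that equals one at $x_i$ and vanishes on $S_i$ has norm $1/P_{S_i,t}(x_i)$. Correcting $g$ at the design points with these functions gives
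\[
Q_n(t)^{1/2}\le\|g\|_t+Cne^{-ct+Cm\log n}.
\]
The last term tends to zero uniformly for $t\ge\frac14m\log^2n$. \qed

\end{document}
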